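# IDENTIFICATION OF QUANTILE AND DENSITY QUANTILE FUNCTIONS FROM SPACINGS

Claude

*Autonomous unpublished manuscript*

SUMMARY. Suppose two distributions on the line give the same joint law to the spacings of $n\ge3$ independent observations. With no other assumption, it is shown that after a canonical translation (the one equating the means, if they exist) the distribution functions differ by at most $1/n$. For this translation the bound is best possible for every $n$, and its sharp asymptotic form at each quantile level is found. An atom of mass greater than $1/n$ forces the two distributions to be translates. Under uniform smoothness and positivity conditions near the $p$-th quantile, a sharp asymptotic bound is also obtained for the difference of the density quantile functions at $p$.

*AMS* (2020) *subject classification* : 62G30, 62E10, 60E10, 42A82.

*Key words and phrases* : Spacings, density quantile function, partial identification, Chebyshev–Markov–Stieltjes inequality, Favard constants.

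## 1. Introduction

For a distribution function $F$ put $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. Where $F$ has a derivative $f$, let $d_F(p)=f(F^{-1}(p))$ be the density quantile function of Parzen (1979). Babu (1986) estimates $1/d_F(p)$ by a weighted sum $T(n,k,p)$ of differences of sample quantiles. Its error is of order $n^{-(k-1)/(2k-1)}$ when $F$ has $k$ continuous derivatives and a positive density near $F^{-1}(p)$. This estimator uses the sample only through the spacings $X_{(i+1)}-X_{(i)}$, $1\le i<n$. We ask how much the spacings can reveal. *If their joint law is known exactly for one value of $n$, how closely are $F^{-1}$ (up to an additive constant) and $d_F$ determined?*

Earlier work concerns mainly exact recovery. For $n\ge3$, a distribution whose characteristic function has no zeros is determined up to translation (Kovalenko, 1960; Kotlarski, 1967). Evdokimov and White (2012) permit certain zeros, and Kagan and Klebanov (1976) consider the stability of the reconstruction. Without some such condition, uniqueness fails for every $n$ (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003). A coupling of two empirical distribution functions shows that the failure is $O(n^{-1/2})$ in the uniform distance. We know of no better bound in the literature that holds for all distributions.

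The expected spacings are binomial mixtures with respect to $dF^{-1}$, so results on such mixtures are also related. See Vinayak *et al.* (2019) for Wasserstein bounds of order $1/n$, and Lee and Kennedy (2026) for smooth mixing densities. Those results concern a mixing measure of finite mass, which here means bounded support. We use the whole joint law and impose no tail condition.

Section 2 gives the bound $1/n$ and its refinements for arbitrary distributions. Section 3 treats the density quantile function of locally smooth distributions. The statements depend on a choice of translation and on a function $\kappa$, which are supplied by two preliminary lemmas.

Write $F\sim_nG$ if samples of size $n$ from $F$ and $G$ have the same law of spacings. Throughout, $\varphi$ and $\psi$ are the characteristic functions of $F$ and $G$. A sample is distributed as a random permutation of its order statistics. So $F\sim_nG$ if and only if $(X_2-X_1,\dots,X_n-X_1)$ has the same law under both, that is,

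$$\prod_{j=1}^n\varphi(u_j)=\prod_{j=1}^n\psi(u_j)\quad\text{whenever } u_1+\dots+u_n=0. \tag{1}$$

Call $F$ and $G$ *aligned* if $\varphi=\psi$ near $0$. We write $\|\cdot\|$ for the supremum norm and $jA$ for the $j$-fold sum $A+\dots+A$. The *spectrum* of $g$ is the support of $\hat g(t)=\int e^{itx}g(x)\,dx$.

**Lemma 1 :** *Let $n\ge3$.*

(a) *If $F\sim_nG$, exactly one translate of $G$ is aligned with $F$. If the means exist, it is the translate with the same mean as $F$.*

(b) *Let $F\sim_nG$ be aligned and distinct. Put*

$$\omega=\inf\{t>0:\varphi(t)\ne\psi(t)\},\qquad A=\{t:\varphi(t)=\psi(t)\ne0\}.$$

*Then $0<\omega<\infty$, the set $A$ is open and symmetric and contains $0$, and*

$$\omega\notin(n-1)A,\qquad \varphi=0\ \text{ on } [-\omega,\omega]\setminus A. \tag{2}$$

(c) *Let $\nu>0$ and let $\alpha$ be real. Suppose $\varphi$ and $\psi$ vanish outside the intervals $I_l=(l\nu-\nu/n,\ l\nu+\nu/n)$, $l\in\mathbb Z$, and $\psi=e^{il\alpha}\varphi$ on $I_l$. Then $F\sim_nG$, and they are aligned.*

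*Proof* : Taking $(t,-t,0,\dots,0)$ in (1) gives $|\varphi|=|\psi|$. On $S=\{\varphi\ne0\}$ the function $\chi=\psi/\varphi$ is continuous and has modulus one. Taking $(t,u,-t-u,0,\dots,0)$ gives $\chi(t+u)=\chi(t)\chi(u)$ whenever $t,u,t+u\in S$. So $\chi(t)=e^{ict}$ near $0$ for a unique real $c$, which proves (a).

For an aligned pair, the same equation shows that $\chi$ is locally constant on $S$. Hence $A$ is open. If $t=a_1+\dots+a_{n-1}$ with $a_j\in A$, then (1) at $(-t,a_1,\dots,a_{n-1})$ gives $\varphi(t)=\psi(t)$. The open set $(n-1)A$ therefore cannot contain $\omega$. The rest of (b) follows from the definitions.

In (c), both sides of (1) vanish unless each $u_j$ lies in some $I_{l_j}$. In that case $|\nu\sum l_j|<\nu$, so $\sum l_j=0$ and (1) holds. ∎

Part (a) is the usual first step in the uniqueness theorems quoted above, and (c) is the mechanism of the known counterexamples.

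For $0\le p\le1$ define

$$\kappa(p)=\inf_{z\in\mathbb R}\Big\{pz+\frac{z}{e^z-1}\Big\}, \tag{3}$$

where the expression in braces is $1$ at $z=0$. The function $\kappa$ is concave, continuous and symmetric about $1/2$. Also $\kappa(0)=\kappa(1)=0$ and $\kappa(1/2)=1$.

**Lemma 2 :** *Let $m\ge0$ be continuous and integrable, with spectrum in $[-B,B]$. If $\int_{-\infty}^0m\le p$ and $\int_0^\infty m\le1-p$, then*

$$m(0)\le B\kappa(p)/2\pi .$$

*For $0<p<1$, equality holds for some probability density $m$ of this kind.*

*Proof* : By scaling take $B=1$. By the Fejér–Riesz factorization for entire functions (Boas, 1954, Theorem 7.5.1) and the Paley–Wiener theorem, the nonnegative continuous integrable functions with spectrum in $[-1,1]$ are exactly

$$m(x)=\frac1{2\pi}\Big|\int_0^1u(t)e^{itx}dt\Big|^2,\qquad u\in L^2(0,1).$$

We construct a unitary map $u\mapsto v$ of $L^2(0,1)$ such that

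$$\int m=\int_0^1|v|^2,\qquad \int_{-\infty}^0m=\int_0^1y|v(y)|^2dy,\qquad 2\pi m(0)=\Big|\int_0^1v\Big|^2. \tag{4}$$

Substitute $t=(1+\tanh r)/2$, and put

$$u_1(r)=2^{-1/2}u(t)\operatorname{sech}r,\qquad u_2=(2\pi)^{-1/2}\hat u_1 .$$

Both steps are unitary. We use the formulas

$$\int\frac{\sin r\xi}{\sinh r}\,dr=\pi\tanh\frac{\pi\xi}2,\qquad \int\frac{\cos r\xi}{\cosh r}\,dr=\pi\operatorname{sech}\frac{\pi\xi}2 .$$

For smooth $u$ of compact support in $(0,1)$ they give, with principal values,

$$\int m(x)\operatorname{sgn}x\,dx=\frac i\pi\iint\frac{u(t)\overline{u(t')}}{t-t'}\,dt\,dt'=\frac i\pi\iint\frac{u_1(r)\overline{u_1(r')}}{\sinh(r-r')}\,dr\,dr'=\int|u_2(\xi)|^2\tanh\frac{\pi\xi}2\,d\xi,$$

$$\int_0^1u=\int u_2(\xi)\,\frac{\sqrt\pi}2\operatorname{sech}\frac{\pi\xi}2\,d\xi .$$

Now put $y=(1-\tanh(\pi\xi/2))/2$ and $v(y)=u_2(\xi)|dy/d\xi|^{-1/2}$. Since $|dy/d\xi|^{1/2}=\frac12\sqrt\pi\operatorname{sech}(\pi\xi/2)$, we obtain (4). It extends to all $u$ by continuity.

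Let $w(y)=e^zy+1-y$. By (4) and the Cauchy–Schwarz inequality,

$$2\pi m(0)\le\int_0^1w|v|^2\int_0^1\frac1w\le(e^zp+1-p)\frac z{e^z-1}=pz+\frac z{e^z-1}.$$

This proves the bound. Next take $v$ proportional to $1/w$, with $\int v^2=1$. The integral $\int yv^2$ is continuous in $z$, and it tends to $0$ as $z\to\infty$ and to $1$ as $z\to-\infty$. For a $z$ at which it equals $p$, both inequalities above are equalities. ∎

The unitary map is the diagonalization of the finite Hilbert transform due to Koppelman and Pincus (1959). The logarithmic mean which appears here also occurs in the reproducing kernel for a weight with a jump (Foulquié Moreno, Martínez-Finkelshtein and Sousa, 2011).

## 2. Identification of the quantile function

In this section $F$ and $G$ are arbitrary distribution functions.

**Theorem 1 :** *Let $n\ge3$, and let $F\sim_nG$ be aligned. Then*

$$\|F-G\|\le1/n, \tag{5}$$

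*and so $F^{-1}(p-1/n)\le G^{-1}(p)\le F^{-1}(p+1/n)$ for $1/n<p<1-1/n$. If $F$ has an atom of mass greater than $1/n$, then $G=F$.*

*For every $n\ge3$ the number $1/n$ is best possible, both in (5) and in the statement on atoms. In (5) it remains so for distributions with positive smooth densities and finite moments of all orders.*

The proof has two ingredients. The first produces $n$ orthonormal exponentials in $L^2(F)$.

**Lemma 3 :** *Let $A$ be an open symmetric set containing $0$, let $\ell\ge1$, and let $0<\omega\notin\ell A$. Put $t_0=0$ and*

$$t_j=\min\big([0,\infty)\setminus jA\big),\qquad1\le j\le\ell.$$

*Then $t_0<t_1<\dots<t_\ell\le\omega$, and $t_j-t_i\notin A$ for $i\ne j$.*

*Proof* : The sets $jA$ are open and increase with $j$. So the minima exist and $0<t_1\le\dots\le t_\ell\le\omega$. For $j\ge1$ we have $t_j\notin A$. Suppose $1\le i<j$ and $t_j-t_i\in A$. For small $\varepsilon>0$,

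$$t_j=(t_i-\varepsilon)+(t_j-t_i+\varepsilon)\in iA+A\subset jA,$$

which is impossible. Since $0\in A$, the points are distinct. ∎

The second is an inequality of Chebyshev–Markov–Stieltjes type. Such inequalities are classical in moment problems (Akhiezer, 1965). We prove the form needed here by one-sided interpolation of the sawtooth function, for which compare Li and Vaaler (1999).

**Lemma 4 :** *Suppose $\varphi=\psi$ on $[-\omega,\omega]$. Let $\lambda$ be a probability measure on $[0,\omega]$, fix $x$, and put $h(y)=\int e^{it(y-x)}\lambda(dt)$. Then*

$$|F(x)-G(x)|\le\int|h|^2dF .$$

*Proof* : Take $x=0$ and an integer $q\ge1$. Rounding each $t$ down to a multiple of $\omega/q$ changes $h$ into $h_q(y)=P(e^{i\omega y/q})$, where $P$ is a polynomial of degree at most $q$ with $P(1)=1$. Also $h_q\to h$ boundedly as $q\to\infty$.

The function $|P(e^{i\theta})|^2$ is a product of $q$ nonnegative trigonometric polynomials of degree at most one, each equal to $1$ at $\theta=0$. Each factor can be written as

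$$\big(\cos\tfrac\theta2+b\sin\tfrac\theta2\big)^2+c\sin^2\tfrac\theta2,$$

and nonnegativity forces $c\ge0$. Drop the second terms, and perturb the numbers $b$ slightly so that they are distinct. The product is then a trigonometric polynomial $R$ of degree $q$ with

$$R(0)=1,\qquad R(\theta)\le|P(e^{i\theta})|^2+1/q,$$

and with double zeros $0<\theta_1<\dots<\theta_q<2\pi$.

A nonzero trigonometric polynomial of degree at most $q$ has at most $2q$ zeros in a period, counted with multiplicity. So there is a real one, $U$, satisfying the $2q+1$ conditions

$$U(0)=1,\qquad U(\theta_j)=\theta_j/2\pi,\qquad U'(\theta_j)=1/2\pi .$$

The function $U(\theta)-\theta/2\pi$ equals $1$ at $0$ and vanishes at $\theta_1,\dots,\theta_q,2\pi$. Its derivative is a nonzero trigonometric polynomial. This derivative vanishes at each $\theta_j$ and, by Rolle's theorem, inside each of the $q$ gaps between the listed zeros. These $2q$ zeros are therefore simple, and there are no others. So the function decreases to $0$ on $[0,\theta_1]$, and then rises and falls once in each gap. In particular it is nonnegative.

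The function $U(\theta)-R(\theta)-\theta/2\pi$ vanishes at $0$, has double zeros at the $\theta_j$, and equals $-1$ at $2\pi$. The same argument shows that it is nonpositive. Hence

$$U(\theta)-R(\theta)\le\theta/2\pi\le U(\theta),\qquad0\le\theta\le2\pi .$$

Let $\sigma$ be the periodic extension of $\theta/2\pi$ from $(0,2\pi]$. The functions $U(\omega y/q)$ and $R(\omega y/q)$ have their frequencies in $[-\omega,\omega]$, so each has the same integral under $F$ as under $G$. Therefore

$$\Big|\int\sigma(\omega y/q)\,d(F-G)(y)\Big|\le\int R(\omega y/q)\,dF(y)\le\int|h_q|^2dF+1/q .$$

As $q\to\infty$, $\sigma(\omega y/q)$ tends boundedly to the indicator of $\{y\le0\}$. ∎

*Proof of Theorem* 1 : Assume $F\ne G$, and take $\omega$ and $A$ from Lemma 1(b). Call a finite nonempty set $\Lambda\subset[0,\omega]$ *orthogonal* if no difference of two distinct elements lies in $A$. By (2), $\varphi$ vanishes at all these differences. If $\lambda$ is uniform on $\Lambda$, the function $h$ of Lemma 4 therefore satisfies $\int|h|^2dF=1/|\Lambda|$. Since also $h(x)=1$, we get for every $x$

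$$|F(x)-G(x)|\le1/|\Lambda|,\qquad F(x)-F(x-)\le1/|\Lambda|. \tag{6}$$

Lemma 3 with $\ell=n-1$ gives an orthogonal set of $n$ points. This proves (5) and the statement on atoms. (Sets whose differences avoid the support of a positive definite function are used similarly by Kolountzakis and Révész, 2006.)

For sharpness, let $m$ be a continuous probability density with spectrum in $[-2\pi/n,2\pi/n]$. Bernstein's inequality gives $\int|m'|\le2\pi/n$, so $\sum_jm(\alpha+j)$ converges uniformly for bounded $\alpha$. Let $F_\alpha$ put mass $m(\alpha+j)$ at $\alpha+j$, $j\in\mathbb Z$. By Poisson's formula,

$$\int e^{itx}dF_\alpha(x)=\sum_le^{2\pi il\alpha}\,\hat m(t-2\pi l).$$

So the $F_\alpha$ are probability distributions. By Lemma 1(c) with $\nu=2\pi$, they are aligned and have the same law of spacings. As $\alpha\downarrow0$,

$$F_0(0)-F_\alpha(0)=\sum_{j\le0}m(j)-\sum_{j\le-1}m(j+\alpha)\to m(0). \tag{7}$$

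The Fejér density

$$m(x)=\frac{n\sin^2(\pi x/n)}{\pi^2x^2} \tag{8}$$

has $m(0)=1/n$. This shows that both constants are best possible.

Smoothing the constant function $u$ in the factorization of (8) gives rapidly decreasing densities $m$, with spectrum in the same interval and with $m(0)$ arbitrarily near $1/n$. Then $F_0$ and $F_\alpha$ have all moments. Convolving both with a centred normal law preserves (1) and alignment. If its variance is small, the difference at $\alpha/2$ remains close to the left side of (7). ∎

The next result does not refer to any particular translation. The least worst-case error in recovering a distribution, up to translation, from its law of spacings is

$$r_n=\sup_F\ \inf_H\ \sup_{G\sim_nF}\ \inf_c\ \|G(\cdot+c)-H\|,$$

where $F$, $G$ and $H$ run over distribution functions.

**Theorem 2 :** *For $n\ge3$,*

$$\frac1{2n}-\frac{\pi^2}{24n^3}\le r_n\le\frac1{2n}.$$

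*Proof* : Fix $F$ and consider all $G\sim_nF$ that are aligned with $F$. By the proof of Lemma 1, their characteristic functions agree on the component of $\{\varphi\ne0\}$ containing $0$. So they form a tight family, and by (5) any two of them are within $1/n$. The right-continuous version of $(\sup G+\inf G)/2$ is then a distribution function within $1/(2n)$ of each of them.

For the lower bound use the family $F_\alpha$ built from (8), and put

$$b=\tfrac12m(\tfrac12)=\frac{2n}{\pi^2}\sin^2\frac\pi{2n}\ge\frac1{2n}-\frac{\pi^2}{24n^3}.$$

The midpoint of the jump of $F_\alpha$ at $\alpha$ is

$$v(\alpha)=\sum_{j<0}m(\alpha+j)+\tfrac12m(\alpha).$$

It is continuous in $\alpha$, and $v(\pm\frac12)=\frac12\pm b$ by symmetry.

Suppose each $F_\alpha$ has a translate at distance less than $b$ from $H$. Since $F_{1/2}$ takes the value $\frac12$, the function $H$ takes a value in $(\frac12-b,\frac12+b)$. That value is $v(\alpha)$ for some $|\alpha|<\frac12$. But every value of $F_\alpha$ is at distance at least $m(\alpha)/2\ge b$ from $v(\alpha)$, a contradiction. ∎

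*Remark* 1 : Theorem 2 concerns the radius of the identified set. For its largest diameter, the supremum of $\inf_c\|F-G(\cdot+c)\|$ over $F\sim_nG$, Theorem 1 gives the upper bound $1/n$. The pair $F_0,F_{1/2}$ gives the lower bound $1/(2n)$. We have not determined the exact value.

For large $n$, the bound (5) can be approached only near the median.

**Theorem 3 :** *There are numbers $\varepsilon_n\to0$ such that, for $n\ge3$, all aligned $F\sim_nG$ and all $x$,*

$$|F(x)-G(x)|\le\frac{\kappa(F(x))+\varepsilon_n}{n}. \tag{9}$$

*For every $0<p<1$ there are aligned pairs $F\sim_nG$, depending on $n$, with $F(0)\to p$ and $n(F(0)-G(0))\to\kappa(p)$.*

For an aligned pair of distinct distributions, let $N$ be the supremum of the sizes of the orthogonal sets. The point of the next proof is that $N=O(n)$ forces $\varphi$ to vanish on a long interval, which makes Lemma 2 applicable.

**Lemma 5 :** *Consider aligned pairs $F\sim_nG$, $F\ne G$, along a sequence $n\to\infty$. Suppose $F(0)\to p\in[0,1]$ and $N=O(n)$. Then there are numbers $0<\tau\le\omega$, depending on $n$, such that*

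$$\limsup\ n\int\Big(\frac{\sin(\tau y/2)}{\tau y/2}\Big)^2dF(y)\le\kappa(p). \tag{10}$$

*Proof* : Fix an integer $J\ge1$ with $N<J(n-1)/4$ for all large $n$. Let $t_0,\dots,t_{n-1}$ be given by Lemma 3. We first show that, for large $n$,

$$A\cap[t_J,\ t_{n-1-J})=\emptyset. \tag{11}$$

Suppose $t\in A$ and $t_i\le t<t_{i+1}$, where $J\le i\le n-2-J$. Put

$$A'=A+[-t,t],\qquad\ell=\lfloor(n-1-i)/2\rfloor\ge1.$$

Since $[-t,t]\subset(i+1)A$ and $\pm t\in A$, we have $[-\ell t,\ell t]\subset(\ell+i)A$. Thus

$$\ell A'\subset(2\ell+i)A\subset(n-1)A .$$

Lemma 3 applied to $A'$ gives points $0=t'_0<\dots<t'_\ell\le\omega$ whose differences lie outside $A'$. In particular, consecutive points are more than $t$ apart. The numbers

$$t'_l+t_j,\qquad0\le l<\ell,\quad0\le j\le i,$$

therefore lie in $[0,\omega]$. Two of them with the same $l$ have their difference outside $A$, by the choice of the $t_j$. The same is true for different indices $l,l'$, since otherwise $t'_l-t'_{l'}\in A'$. Hence

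$$N\ge(i+1)\ell\ge\tfrac12(i+1)(n-2-i)\ge J(n-1)/4 .$$

This contradiction proves (11).

Let $B=\sup(A\cap[0,t_J))$ and $\tau=(n-2J)B$. If $t\in A\cap(0,t_J)$, then $[0,t]\subset JA$, and so $[0,(n-2J)t]\subset(n-1-J)A$. It follows that $\tau\le t_{n-1-J}\le\omega$. By (2) and (11), $\varphi$ vanishes for $B\le|t|\le\tau$. So the integral in (10) equals

$$\frac1\tau\int_{-\tau}^\tau\Big(1-\frac{|t|}\tau\Big)\varphi(t)\,dt=\frac1{n-2J}\Big(\int_{-1}^1\varphi(Bt)\,dt+O(1/n)\Big). \tag{12}$$

Every subsequence has a further subsequence along which the law of $BX_1$ converges vaguely to a measure $\mu$. This measure has mass at most $p$ on $(-\infty,0)$ and at most $1-p$ on $(0,\infty)$. For smooth $w$ of compact support, $\hat w$ vanishes at infinity, so

$$\int w(t)\varphi(Bt)\,dt\to\int w\hat\mu .$$

Consequently $\hat\mu$ vanishes outside $[-1,1]$, and $\mu$ has a continuous density $m$. Taking $w=1$ on $[-1,1]$ gives

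$$\int_{-1}^1\varphi(Bt)\,dt\to2\pi m(0)\le\kappa(p)$$

by Lemma 2. Now (10) follows from (12). ∎

*Proof of Theorem* 3 : Suppose (9) fails. After a common translation of each pair, there are $\varepsilon>0$ and aligned pairs, along a sequence $n\to\infty$, with

$$n|F(0)-G(0)|\ge\kappa(F(0))+\varepsilon,\qquad F(0)\to p\in[0,1].$$

By (6), $N\le n/\varepsilon$. Apply Lemma 5, and then Lemma 4 with $\lambda$ uniform on $[0,\tau]$. This gives $\limsup n|F(0)-G(0)|\le\kappa(p)$, contrary to the continuity of $\kappa$.

For the second assertion, build $F_\alpha$ from the extremal density of Lemma 2 with $B=2\pi/n$. Then $m(0)=\kappa(p)/n$ and $|F_0(0)-p|\le\int|m'|\le2\pi/n$. Use (7) with $\alpha$ sufficiently small, depending on $n$. ∎

## 3. Identification of the density quantile function

Following Babu (1986), say that $F$ satisfies condition $A(k)$ at $x$ if it has $k$ continuous derivatives near $x$ and $f(x)>0$. We need a uniform version of this condition. Fix $k\ge2$, $0<p<1$, $0<\eta<\min(p,1-p)$, $M\ge1$ and $L>0$. Put $s=k-1$ and $W=[p-\eta,p+\eta]$.

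*Definition.* The class $\mathcal A$ consists of those $F$ which satisfy $A(k)$ at $F^{-1}(u)$ for all $u\in W$, and for which $d_F\ge1/M$ and $|d_F^{(j)}|\le M$ on $W$, $0\le j\le s$.

Nothing is assumed at quantile levels away from $W$. Let

$$\Delta_n=\sup\Big\{|d_F(p)-d_G(p)|:\ F,G\in\mathcal A,\ \ F\sim_nG,\ \ \sup_W|d_F^{(s)}-d_G^{(s)}|\le L\Big\}.$$

The last restriction is automatic if $L=2M$. The Favard constants are

$$K_j=\frac4\pi\sum_{l\ge0}\Big(\frac{(-1)^l}{2l+1}\Big)^{j+1},$$

so that $K_1=\pi/2$ and $K_2=\pi^2/8$. The number $K_j$ is the maximum of the $j$-th periodic integral, with mean zero, of $\operatorname{sgn}\sin x$.

**Theorem 4 :** *For all $k,p,\eta,M,L$ as above,*

$$\limsup_{n\to\infty}\ n^{k-1}\Delta_n\le K_{k-1}\,L\,\Big(\frac{\kappa(p)}{2\pi}\Big)^{k-1}. \tag{13}$$

*There are $\eta_0(p)>0$ and $M_0(k,p,L)$ such that, if $\eta\le\eta_0$ and $M\ge M_0$, then $n^{k-1}\Delta_n$ converges to the right side of (13).*

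For example, when $k=2$ the limit is $L\kappa(p)/4$, which is $L/4$ at the median.

We use the Bohr–Favard inequality (see Hörmander, 1954). Let $g$ be real, bounded and integrable, with a bounded continuous $j$-th derivative. If $\hat g=0$ on $(-\Omega,\Omega)$, then

$$\|g\|\le K_j\Omega^{-j}\|g^{(j)}\| .$$

To localize it, fix $0<\gamma<\gamma'<1$. Take a real even Schwartz function $V$ such that $\hat V\ge0$, $\hat V=1$ on $[-\gamma,\gamma]$ and $\hat V=0$ outside $[-\gamma',\gamma']$. Put $V_\omega(x)=\omega V(\omega x)$. A *cutoff* means a smooth real function of compact support.

**Lemma 6 :** (a) *If $g$ is real, has compact support and has $\ell\le k$ continuous derivatives, then for $0\le j<\ell$,*

$$\|g^{(j)}\|\le K_{\ell-j}(\gamma\omega)^{j-\ell}\|g^{(\ell)}\|+C\omega^j\|g*V_\omega\|, \tag{14}$$

*where $C$ depends only on $\gamma$ and $k$.*

(b) *Let $\varphi=\psi$ on $[-\omega,\omega]$ with $\omega\ge1$, and put $D=F-G$. For each cutoff $\zeta$,*

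$$\|(\zeta D)*V_\omega\|\le C\omega^{-k-1},$$

*where $C$ depends only on $\zeta$, $V$, $\gamma'$ and $k$.*

*Proof* : For (a), apply the Bohr–Favard inequality to $(g-g*V_\omega)^{(j)}$. Then use Bernstein's inequality $\|(g*V_\omega)^{(i)}\|\le\omega^i\|g*V_\omega\|$ for $i=j$ and $i=\ell$.

For (b), let $g$ be a Schwartz function with spectrum in $(-\omega,\omega)$. The derivative of $D*g$ has Fourier transform $(\varphi-\psi)\hat g=0$, and $D*g$ vanishes at infinity. So $D*g=0$, and hence $\int Dg=0$ for all such $g$.

Put $\zeta_1=\zeta*V_{(1-\gamma')\omega}$. All moments of $V$ of positive order vanish, so Taylor's formula gives $\int|\zeta-\zeta_1|=O(\omega^{-k-2})$. For $|t|\le\gamma'\omega$, the function $\zeta_1(x)e^{itx}$ has spectrum in $(-\omega,\omega)$. As $|D|\le1$, it follows that $\widehat{\zeta D}(t)=O(\omega^{-k-2})$ uniformly for these $t$. Fourier inversion gives (b). ∎

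*Proof of Theorem* 4 : Consider a sequence of pairs admissible in the definition of $\Delta_n$. Translation does not change a density quantile function. So we may assume that the pairs are aligned and distinct, and that $F^{-1}(p)=0$. Constants below do not depend on $n$.

Put $r=\eta/(2M)$. Then $F$ maps $[-r,r]$ into $[p-\eta/2,p+\eta/2]$. By (5), $G$ maps $[-r,r]$ into the interior of $W$ for large $n$. On $[-r,r]$ we thus have

$$f=F'=d_F\circ F,\qquad G'=d_G\circ G .$$

In particular $1/M\le f\le M$ and $|f'|\le M^2$ there, and the first $k$ derivatives of $F$ and $G$ are uniformly bounded.

We first show that

$$\liminf\frac{\omega}{nf(0)}\ge\frac{2\pi}{\kappa(p)}. \tag{15}$$

It suffices to treat subsequences along which $\omega=O(n)$. Let $\Lambda$ be orthogonal, and let $h$ be the average of $e^{ity}$ over $t\in\Lambda$. Then $\operatorname{Re}h\ge\frac12$ for $|y|\le1/\omega$, so

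$$\frac1{|\Lambda|}=\int|h|^2dF\ge\frac{\min(r,1/\omega)}{2M}.$$

Hence $N=O(n)$, and Lemma 5 applies. The integral in (10) is likewise at least $\min(r,1/\tau)/(2M)$, so $\tau\to\infty$. As $f$ is uniformly Lipschitz on $[-r,r]$, that integral is then at least $(2\pi f(0)-o(1))/\tau$. Since $\tau\le\omega$, (10) gives (15).

Next apply (14), with $\ell=k$ and $j=0$, to $\zeta D$, where the cutoff $\zeta$ is supported in $(-r,r)$ and equals $1$ on $[-r/2,r/2]$. With Lemma 6(b), this gives $D=O(\omega^{-k})$ on $[-r/2,r/2]$. Put

$$E=(d_F-d_G)\circ F,$$

so that $E(0)=d_F(p)-d_G(p)$. On $[-r/2,r/2]$,

$$|E-D'|=|d_G\circ G-d_G\circ F|\le M|D|=O(\omega^{-k}).$$

For any fixed cutoff $\zeta$ supported in $(-r/2,r/2)$ we have $\zeta D'=(\zeta D)'-\zeta'D$. Lemma 6(b), Bernstein's inequality and the last display therefore give

$$\|(\zeta E)*V_\omega\|=O(\omega^{-k}). \tag{16}$$

The first $s$ derivatives of $E$ are uniformly bounded. So (14) with $\ell=s$, together with (16), shows that $E^{(j)}=O(\omega^{j-s})=o(1)$ on $[-r/4,r/4]$ for $j<s$. The derivatives of $d_F-d_G=E\circ F^{-1}$ of order less than $s$ are then $o(1)$ on the corresponding interval. By the chain rule,

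$$|E^{(s)}|\le Lf^s+o(1)\quad\text{on }[-r/4,r/4].$$

Finally let $0<\rho<r/4$, and take a cutoff with $0\le\zeta\le1$, $\zeta(0)=1$ and support in $[-\rho,\rho]$. One more application of (14) and (16) gives

$$|E(0)|\le K_s(\gamma\omega)^{-s}\big\{L(f(0)+M^2\rho)^s+o(1)\big\}.$$

Use (15), and then let $\rho\to0$ and $\gamma\to1$. This proves (13).

For the lower bound, let $f_*$ be the extremal density of Lemma 2 with $B=2\pi/\kappa(p)$, and let $F_*$ be its distribution function. Then $f_*(0)=1$ and $F_*(0)=p$. Choose $I=[-r_0,r_0]$ on which $f_*>0$. Choose $\eta_0$ so that $[p-\eta_0,p+\eta_0]$ lies in the interior of $F_*(I)$.

Fix a small $\varepsilon>0$. There is a real trigonometric polynomial $\Phi$, containing only odd harmonics, with

$$\|\Phi^{(s)}\|\le1,\qquad\Phi(0)\ge K_s-\varepsilon .$$

For this, take a Fejér mean of a translate of the $s$-th periodic integral of $\operatorname{sgn}\sin x$. There is also a real Schwartz function $Z$, with spectrum in $[-\varepsilon,\varepsilon]$, such that $|Zf_*^{1-s}-1|\le\varepsilon$ on $I$. For this, multiply a polynomial approximating $f_*^{s-1}$ on $I$ by $V(\delta x)/V(0)$, with $\delta$ small. Put

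$$\nu=n(B+2\varepsilon),\qquad a=\frac{L}{2(1+2\varepsilon)\nu^s},\qquad f_\pm(x)=f_*(x)\{1\pm aZ(x)\Phi(\nu x)\}.$$

The spectrum of $f_\pm-f_*$ lies within distance $B+\varepsilon<\nu/n$ of the odd multiples of $\nu$. So for large $n$ the $f_\pm$ are probability densities. Their distribution functions satisfy $F_+\sim_nF_-$, by Lemma 1(c) with $\alpha=\pi$.

Integration by parts gives $\|F_\pm-F_*\|=O(a/\nu)$, and hence $F_\pm^{-1}-F_*^{-1}=O(a/\nu)$ on $W$. Uniformly on $I$ we have $f_\pm^{(j)}\to f_*^{(j)}$ for $j<s$, and

$$f_\pm^{(s)}(x)=f_*^{(s)}(x)\pm a\nu^sf_*(x)Z(x)\Phi^{(s)}(\nu x)+o(1).$$

For a smooth positive density $f$ and $j\ge1$, the function $d_F^{(j)}\circ F$ is the sum of $f^{(j)}/f^j$ and a smooth function of $f,\dots,f^{(j-1)}$. Thus, uniformly on $W$, $d_{F_\pm}^{(j)}\to d_{F_*}^{(j)}$ for $j<s$, and for large $n$

$$|d_{F_\pm}^{(s)}-d_{F_*}^{(s)}|\le a\nu^s(1+\varepsilon)+o(1)\le L/2 .$$

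So the pair $F_+,F_-$ is admissible for large $n$, provided $M$ exceeds a constant depending only on $k$, $p$ and $L$.

The derivatives $f_\pm'$ are uniformly bounded, and $F_\pm^{-1}(p)=O(a/\nu)$. Therefore

$$d_{F_+}(p)-d_{F_-}(p)=2aZ(0)\Phi(0)+O(a/\nu),$$

and

$$\liminf n^s\Delta_n\ge\frac{L(1-\varepsilon)(K_s-\varepsilon)}{(1+2\varepsilon)(B+2\varepsilon)^s}.$$

Letting $\varepsilon\to0$ gives the right side of (13). ∎

*Remark* 2 : A translation invariant statistic of $n$ observations, such as any function of Babu's $T(n,k,p)$, has the same law under $F$ and $G$ when $F\sim_nG$. As an estimator of $d_F(p)$, its maximal absolute bias over $\mathcal A$, if the expectations exist, is thus at least $\Delta_n/2$. The same bound holds for any estimator based on the spacings of arbitrarily many independent samples of size $n$.
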